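\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\bk}[2]{\langle #1,#2\rangle}

\title{Reweighting, Adaptivity, and the Star Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Audibert's star algorithm learns in a non-convex class by solving two optimization
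problems. The first is empirical risk minimization. The second depends on the solution of
the first, and its objective is not a reweighting of the empirical risk. We show that both
features are indispensable, and we determine the price of giving up either one. Suppose a
class of $M$ predictors is accessed through $Q$ calls to an optimizer, which either only
reweight the data or are all made in parallel. For large $n$ and $Q\gtrsim\ln^2(1/\rho)$,
the minimax excess risk at confidence $1-\rho$ is then of order
$n^{-1}\{\ln(M/\rho)+\ln M\ln(1/\rho)/\ln Q\}$. Thus it takes $\min(M,1/\rho)^{\Omega(1)}$
such calls to replace the two made by the star algorithm. The lower bound covers arbitrary
improper outputs and the $p$-loss for every $1<p<\infty$. The upper bound comes from a
block resampling scheme, which applies to any bounded exp-concave loss and is controlled
by the offset Rademacher complexity of the class.
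\end{abstract}

\section{Introduction}

In a convex class, fast rates for a curved loss are obtained by minimizing the empirical
risk. In a non-convex class no proper estimator attains them. The star algorithm of
\citet{aud} repairs this with one further step: having found the empirical minimizer
$\hat g$, it minimizes the empirical risk over mixtures of $\hat g$ with a second member of
the class. \citet{vij} showed that this step restores the margin inequality of the convex
case for a wide family of losses. That paper ends by asking for an efficient
implementation in problems, such as logistic regression, where the first step is easy.

We ask a more basic question. \emph{Can the second step be reduced to the first?} Suppose
we have a routine that minimizes the empirical risk over the class. We may run it many
times, on subsamples as in bagging or with adaptive weights as in boosting, and combine the
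results however we like. How many runs does it take to match the star algorithm? And if the
routine accepts other objectives, does the second problem have to wait for the solution of
the first?

The two questions turn out to have the same answer. For $M$ predictors and $n$
observations, the star algorithm has excess risk of order $\ln(M/\rho)/n$ with probability
$1-\rho$. With $Q\gtrsim\ln^2(1/\rho)$ calls of either restricted kind, the best possible
rate is
\begin{equation}\label{eq:rate}
r(n,M,Q,\rho)=1\wedge\left\{\frac{\ln(M/\rho)}{n}
+\left(\frac{\ln M\,\ln(1/\rho)}{n\ln Q}\wedge\sqrt{\frac{\ln(1/\rho)}{n}}\right)\right\}.
\end{equation}
Complexity and confidence now multiply, and extra computation reduces their product only
logarithmically. The paper makes three contributions.

\begin{enumerate}
\item We prove that \eqref{eq:rate} is a lower bound for every procedure that makes $Q$
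adaptive calls to a weighted empirical risk minimizer. The weights may be negative and the
output may be any function.
\item We prove the same lower bound for every procedure that makes its $Q$ calls in
parallel, even if each call uses its own losses, labels and weights.
\item We attain \eqref{eq:rate} under both restrictions at once, using only empirical risk
minimizers on subsamples. The guarantee extends to infinite classes through the offset
Rademacher complexity, and it allows the subsamples to be fitted with an unbounded
surrogate loss.
\end{enumerate}

For example, take the square loss, $\rho=1/M$ and $n=\lceil\ln^3M\rceil$. Two least squares
fits attain the optimal rate if the labels may be changed between them. If only the weights
may be changed, $\exp(\Omega(n^{1/3}))$ fits are needed.

\subsection{Relation to Prior Work}

The optimal rate of aggregation was identified by \citet{tsy}, and proper estimators are
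known to miss it \citep{jrt}. Besides the star algorithm, procedures that attain it with
high probability include those of \citet{lm09}, $Q$-aggregation \citep{drz,lr}, the
midpoint estimator \citep{krv}, and exponential weights on a shifted loss \citep{hzc}. See
\citet{hrwb} for a recent comparison. The offset analysis of the star algorithm is due to
\citet{lrs} for the square loss and to \citet{vij} for exp-concave losses.

The closest negative results concern particular estimators. The progressive mixture rule is
optimal in expectation but not in deviation \citep{aud}. The same is true of exponential
weights at a suitable temperature \citep{lm13,hrwa}. Our lower bound applies to all
procedures with a given mode of access to the class. We are not aware of an earlier bound
of this kind for aggregation.

Lower bounds relative to an optimization oracle are known in online learning \citep{hk},
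where a slightly richer oracle can also make an exponential difference \citep{agh}. A
logarithmic return on parallel calls appears in boosting \citep{kl,lwy}, and \citet{lwy}
obtain it by fitting many random subsamples. Our upper bound shares that idea, which
descends from bagging \citep{bre,lar}. It also resembles the boosting of confidence by
repetition on disjoint blocks \citep{meh}. The usual analysis of that device fails for
improper estimators, whose excess risk can be negative \citep{mg}, so we need a different
argument.

\section{Calls to an optimizer}

\subsection{Statistical setting and notation}

The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. Predictors take values
in a convex set $\mathcal A$. The loss $\psi(\cdot,y)$ is $\eta$-exp-concave on
$\mathcal A$ and takes values in $[0,m]$. Following \citet{vij}, we write $\psi(f)$ for
$\psi(f(X),Y)$, $\psi_i(f)$ for its value at the $i$th observation, and $\E_n$ for the
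empirical mean. The mean over a subsample $I$ is $\E_I$. For a class $\cF$, put
\[
R(f)=\E\psi(f),\qquad \cE(f)=R(f)-\inf_{g\in\cF}R(g),\qquad
d(f,g)^2=\E(\psi(f)-\psi(g))^2 .
\]
Throughout, $t=\ln(1/\rho)\ge2$ and $\kappa=4m+8/\eta$, and suprema are assumed measurable.
In proofs of upper bounds we rescale the loss so that $\kappa=1$, and hence
$0\le\psi\le1/4$.

Curvature enters only through the midpoint inequality
\begin{equation}\label{eq:mid}
\psi\Big(\frac{f+g}2\Big)\le\frac{\psi(f)+\psi(g)}2-\frac{(\psi(f)-\psi(g))^2}{\kappa},
\end{equation}
versions of which appear in \citet{sb} and \citet{hzc}. To verify it, note that
exp-concavity bounds the Jensen gap below by
$\eta^{-1}\ln\cosh(\eta(\psi(f)-\psi(g))/2)$, and that $\ln\cosh x\ge x^2/(2+2|x|)$.

\begin{definition}
A \emph{call} specifies cost functions $c_1,\dots,c_n:\mathcal A\to\RR$. Its answer is a
function $f\in\cF$ minimizing $\sum_ic_i(f(X_i))$, with ties broken by a fixed ordering of
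$\cF$. A \emph{$Q$-call procedure} sees the sample, may randomize, makes at most $Q$ calls,
and outputs any $\mathcal A$-valued predictor. It can evaluate the answers everywhere, but
it has no other access to $\cF$. The procedure is
\begin{itemize}
\item \emph{reweighting} if every call has the form $c_i=w_i\psi(\cdot,Y_i)$, where
$w\in\RR^n$ may depend on the sample and on earlier answers;
\item \emph{parallel} if its calls are arbitrary but do not depend on any answers.
\end{itemize}
\end{definition}

\subsection{The star algorithm in two calls}

With its mixing weight fixed, the star algorithm becomes a $2$-call procedure that is
neither reweighting nor parallel.

\medskip\hrule
\begin{algorithmic}[1]
\Procedure{Star}{$\cG$}
\State $\hat g\gets$ a minimizer of $\E_n\psi(g)$ over $g\in\cG$
\State $\hat h\gets$ a minimizer of $\E_n\psi((\hat g+h)/2)$ over $h\in\cG$
\State \textbf{return} $\tilde f=\frac34\hat g+\frac14\hat h$
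\EndProcedure
\end{algorithmic}
\hrule\medskip

The next lemma is a variant of the known guarantee. Taking $f=f'$ gives the rate
$\ln(|\cG|/\rho)/n$. We keep the negative term for use in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:star}
Let $\cG$ be finite and $z>0$. With probability at least $1-e^{-z}$, for all $f,f'\in\cG$,
\[
R(\tilde f)\le\frac{R(f)+R(f')}2-\frac{d(f,f')^2}{16\kappa}
+\frac{8\kappa(3\ln|\cG|+z)}{n}.
\]
\end{lemma}

\begin{proof}
For $(g,h,f)\in\cG^3$ put $u=\psi(\frac{g+h}2)-\psi(g)$, $v=\psi(f)-\psi(g)$ and
$W=\frac u2-v+\frac{v^2}2$. Then $|W|\le\frac12|u|+\frac98|v|$, so $W^2\le2(u^2+v^2)$.
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the variable
$\exp(\frac n8[(\E-\E_n)W-\frac18\E W^2])$ has mean at most one. By Markov's inequality and
a union bound, with probability at least $1-e^{-z}$ every triple satisfies
\[
\E W\le\E_nW+\tfrac14\E(u^2+v^2)+\epsilon,\qquad\epsilon=8(3\ln|\cG|+z)/n .
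\]
Now take the triple $(\hat g,\hat h,f)$. The choice of $\hat h$ and \eqref{eq:mid} give
$\E_nu\le\E_n(\frac v2-v^2)$. Hence $\E_nW\le-\frac34\E_nv\le0$, by the choice of $\hat g$.
As $\tilde f$ is the midpoint of $\hat g$ and $(\hat g+\hat h)/2$, \eqref{eq:mid} also gives
\[
R(\tilde f)-R(f)\le\E(\tfrac u2-u^2-v)=\E W-\E u^2-\tfrac12\E v^2
\le\epsilon-\tfrac14d(f,\hat g)^2 .
\]
Average this over $f$ and $f'$, and use $d(f,\hat g)^2+d(f',\hat g)^2\ge\frac12d(f,f')^2$.
\end{proof}

\subsection{The minimax rate}

For the lower bound we need a non-degenerate loss. Call $\psi$ a \emph{margin loss} if
$\mathcal A=[-1,1]$, the labels include $\pm1$, and $\psi(a,\pm1)=\phi(\pm a)$ for a
continuous convex $\phi$ with $\phi'(0)<0$. The $p$-loss is an example, with
$\phi(u)=(1-u)^p$, and so is the logistic loss on $[-1,1]$. We assume that the covariate
space is infinite.

\begin{theorem}\label{thm:main}
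Let $\psi$ be a bounded, exp-concave margin loss. There are constants $c,C>0$, depending
only on $\psi$, such that the following hold for all $n\ge1$, $M,Q\ge2$ and
$\rho\le e^{-2}$.
\begin{enumerate}
\item[(i)] Let $\hat f$ be the output of a $Q$-call procedure that is reweighting
\emph{or} parallel. There are a distribution and a class of at most $M$ predictors for
which
\[\PP\big(\cE(\hat f)\ge c\,r(n,M,Q,\rho)\big)>\rho .\]
\item[(ii)] If $Q\ge(52\ln(1/\rho))^2$, some $Q$-call procedure that is reweighting
\emph{and} parallel satisfies
\[\PP\big(\cE(\hat f)>C\,r(n,M,Q,\rho)\big)\le\rho\]
for every distribution and every class of at most $M$ predictors. Its output is a mixture
of two members of the class.
\end{enumerate}
\end{theorem}

\section{From decoys to lower bounds}\label{sec:lower}

We will build a class in which the best predictor, the \emph{target}, is never returned.
Every call is instead answered by one of many \emph{decoys}, which are noisy copies of a
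single inferior predictor.

\subsection{A masking lemma}

The following lemma compares linear scores of two random vectors with the same mean. One
should think of $U$ as the target and of $V$ as a decoy, which rarely departs from a shared
pattern $\sigma$. Whatever the weights, a score that $U$ reaches with probability about
$e^{-\ell}$ is reached by $V$ with probability $e^{-O(\ell/\alpha)}$. We separate large and
small weights as in \citet{ms}. We also use the following consequence of the
Cauchy--Schwarz inequality, valid for any event $A$:
\begin{equation}\label{eq:cs}
\PP(A)\ge\PP'(A)^2\big/\big(1+\chi^2(\PP'\|\PP)\big).
\end{equation}

\begin{lemma}\label{lem:mask}
Let $(\sigma_i,V_i)_{i\le n}$ be independent pairs with $V_i\in[-1,1]$. Suppose that
$\PP(V_i=1\mid\sigma_i)$ and $\PP(V_i=-1\mid\sigma_i)$ are both at least $\alpha>0$. Let
$U_i$ be independent signs with $\E U_i=\E V_i\in[-\frac12,\frac12]$. For every integer
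$\ell\ge1$ and every $w\in\RR^n$ there is a number $\zeta(w)$ such that
\begin{enumerate}
\item[(a)] $\PP(\bk wU>\zeta(w))\le2e^{-\ell}$;
\item[(b)] with probability at least $1-2e^{-\ell}$ over $\sigma$, we have
$\PP(\bk wV\ge\zeta(w)\mid\sigma)\ge e^{-110\ell/\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses are unchanged when coordinates are negated or permuted, so assume
$w_1\ge\dots\ge w_n\ge0$. Put $k=72\ell$. If $n\le k$, take $\zeta(w)=\sum_iw_i$. Then (a)
is trivial and (b) follows from $\alpha^k\ge e^{-k/\alpha}$. Otherwise put
\[
\mu=\sum_{i\le k}w_i+\sum_{i>k}w_i\E U_i,\qquad
\omega=\Big(\sum_{i>k}w_i^2\Big)^{1/2},\qquad
\zeta(w)=\mu-\frac{kw_k}4+\omega\sqrt{2\ell}.
\]
Each $U_i$ equals $-1$ with probability at least $1/4$. By Hoeffding's inequality, at least
$k/8$ of the first $k$ do so, except with probability $e^{-k/32}\le e^{-\ell}$. Each of
these lowers the score by at least $2w_k$. Likewise
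$\sum_{i>k}w_i(U_i-\E U_i)\le\omega\sqrt{2\ell}$, except with probability $e^{-\ell}$. This
proves (a).

For (b), define $v\in[0,1]^n$ as follows. Put $v_i=1$ for $i\le k$. If
$kw_k\ge12\omega\sqrt\ell$, put $v_i=0$ for $i>k$. If not, put
$v_i=6\sqrt\ell\,w_i/\omega$ for $i>k$, which is at most $72\ell/k=1$. In both cases
\begin{equation}\label{eq:tilt}
\frac12\sum_{i>k}w_iv_i+\frac{kw_k}4\ge3\omega\sqrt\ell,\qquad\|v\|_2^2\le108\ell .
\end{equation}
Obtain $V'$ from $V$ by setting each coordinate $i$ to $1$, independently, with probability
$v_i$. Then $V_i'=1$ for $i\le k$, and $\E V_i'\ge\E U_i+v_i/2$ for $i>k$. By
\eqref{eq:tilt}, $\E\bk w{V'}\ge\zeta(w)+\omega\sqrt{2\ell}$, so Hoeffding's inequality
gives $\PP(\bk w{V'}<\zeta(w))\le e^{-\ell}$. By Markov's inequality,
$\PP(\bk w{V'}\ge\zeta(w)\mid\sigma)\ge1/2$ with probability at least $1-2e^{-\ell}$.

Given $\sigma$, the $\chi^2$-divergence of the law of $V_i'$ from that of $V_i$ is
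$v_i^2(\PP(V_i=1\mid\sigma_i)^{-1}-1)\le v_i^2/\alpha$. The quantity $1+\chi^2$ is
multiplicative over independent coordinates. Hence \eqref{eq:cs} gives the lower bound
$\frac14e^{-108\ell/\alpha}\ge e^{-110\ell/\alpha}$.
\end{proof}

\subsection{Two hard instances}\label{sec:instances}

Let $a$ minimize $\frac34\phi(a)+\frac14\phi(-a)$ over $[-1,1]$, and put
$\bar\phi=\frac12(\phi(-a)+\phi(a))$ and $\gamma=\frac12(\phi(-a)-\phi(a))$. Since
$\phi'(0)<0$ and $\phi$ is convex, we have $\bar\phi-\gamma/2<\phi(0)\le\bar\phi$. Thus
$\gamma>0$, and the \emph{gain} $G(u)=(\bar\phi-\phi(u))/\gamma$ satisfies $G(\pm a)=\pm1$
and $0\le G(0)<1/2$.

Fix $\alpha\in(0,\frac14]$, $q\in(0,1]$ and a large integer $L$. With probability $1-q$ we
have $X=0$. There the label is a fair sign and every member of the class predicts $0$.
Otherwise $X$ is uniform on $\{1,\dots,L\}$ and $Y=y(X)$. The function $y$ and the class
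are drawn at random, independently at each $x\in\{1,\dots,L\}$, as follows.

\begin{itemize}
\item The label $y(x)$ is a fair sign.
\item Against reweighting procedures, the \emph{base predictor} is $g(x)=0$, and we put
$\theta=G(0)$. Against parallel procedures it is $g(x)=a\,y(x)\sigma(x)$, where $\sigma(x)$
is an independent sign of mean $1/2$, and we put $\theta=1/2$.
\item Each decoy $f_j(x)$, $j<M$, independently equals $g(x)$ with probability
$1-2\alpha$. Otherwise it is uniform on $\{-a,a\}$.
\item The target is $f_M(x)=a\,y(x)U(x)$, where $U(x)$ is an independent sign of mean
$\theta+\alpha$.
\end{itemize}

In both instances $g$ has mean gain $\theta$, and no function of $g(x)$ predicts $y(x)$
better. The decoys carry no further information about the label. A procedure that never
sees the target therefore has excess risk about $\gamma\alpha q$ or more.

To hide the target, we ask that its gains on the sample look like draws with mean
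$(1-2\alpha)\theta$, the mean gain of a decoy. This costs a factor $e^{-O(nq\alpha^2)}$ in
probability, which is affordable when $q\asymp t/(n\alpha^2)$. Lemma~\ref{lem:mask} with
$\ell\asymp\ln Q$ then shows that some decoy wins every call, provided
$\alpha\gtrsim\ln Q/\ln M$. The resulting excess risk is
$\alpha q\asymp t\ln M/(n\ln Q)$. Appendix~\ref{app:lower} gives the full proof of
Theorem~\ref{thm:main}(i).

\begin{remark}
The two instances isolate the two features of the star step. In the first, the target
stands out because mixing with it has a large Jensen gap, and this is invisible to
objectives that are linear in the loss. In the second, it stands out only on the
observations where the first answer is wrong, and a parallel procedure does not know which
observations these are.
\end{remark}

\section{Block resampling}\label{sec:upper}

We now return to an arbitrary class and any bounded exp-concave loss. We allow subsamples
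to be fitted with a surrogate loss $\bar\psi\ge\psi$, which need not be bounded. For
Theorem~\ref{thm:main} one takes $\bar\psi=\psi$.

Fix $f^*,g\in\cF$ with $\E\bar\psi(f^*)<\infty$. For a subsample $I$, define
\[
\Delta_g(I)=(\E_I-\E)(\bar\psi(f^*)-\psi(g)),\qquad
\Gamma_g(I)=\sup_{f\in\cF}\Big\{(\E-\E_I)(\psi(f)-\psi(g))-\frac{d(f,g)^2}{16\kappa}\Big\}.
\]
If $h$ minimizes $\E_I\bar\psi$ over $\cF$, then $\E_I\psi(h)\le\E_I\bar\psi(f^*)$. Taking
$f=h$ in the supremum gives
\begin{equation}\label{eq:basic}
R(h)-\frac{d(g,h)^2}{16\kappa}\le\E\bar\psi(f^*)+\Delta_g(I)+\Gamma_g(I).
\end{equation}
When $R(g)\le R(h)$, Lemma~\ref{lem:star} shows that \textsc{Star}, run on any short list
containing $g$ and $h$, nearly attains the left-hand side. So we need only \emph{one}
subsample on which $\Delta_g$ and $\Gamma_g$ are both small, and we need not know which one
it is.

The term $\Gamma_g$ is governed by the unnormalized offset Rademacher complexity
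\[
\hh_s=\sup_{g\in\cF}\ \sup_{(x_i,y_i)_{i\le s}}\E_\varepsilon\sup_{f\in\cF}
\sum_{i=1}^s\big(\varepsilon_iv_i(f)-v_i(f)^2\big),\qquad
v_i(f)=\frac{\psi_i(f)-\psi_i(g)}{160\kappa},
\]
where the $\varepsilon_i$ are independent fair signs. We have
$\E_\varepsilon\exp(2\sum_i(\varepsilon_iv_i-v_i^2))\le1$ for every $v$, so
$\hh_s\le\frac12\ln|\cF|$. More generally, if $\psi\circ\cF$ has an $\epsilon$-cover of
size $N_\epsilon$ in every empirical $L^1$ norm, then
\begin{equation}\label{eq:cover}
\hh_s\le\tfrac12\ln N_\epsilon+s\epsilon/\kappa .
\end{equation}

The term $\Delta_g$ is the obstacle. On the full sample, its upper $\rho$-quantile can be
of order $\sqrt{t/n}$. But if we cut the sample into order $t$ blocks, then with
probability $1-O(\rho)$ a constant fraction of them have $\Delta_g\lesssim\kappa t/n$. A
random union of $\ell$ blocks consists only of such blocks with probability $e^{-O(\ell)}$.
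This suggests the following procedure, in which $\tau=\lceil\ln(7/\rho)\rceil$ and
$b=\lfloor n/(312\tau)\rfloor$.

\medskip\hrule
\begin{algorithmic}[1]
\Procedure{Blocks}{$\ell$}
\State Split the sample into three parts of size $\lfloor n/3\rfloor$
\For{each of the first two parts}
\State Form $104\tau$ disjoint blocks of $b$ observations
\State Draw $\tau\,104^\ell$ sets of $\ell$ distinct blocks, independently and uniformly
\State For each set, minimize the empirical $\bar\psi$-risk of its union over $\cF$
\EndFor
\State \textbf{return} \textsc{Star}(list of all minimizers), computed on the third part
\EndProcedure
\end{algorithmic}
\hrule\medskip

The procedure makes $2\tau\,104^\ell$ parallel calls with weights in $\{0,1\}$. Its last
line only scans the list of answers and makes no call.

\begin{theorem}\label{thm:upper}
Let $n\ge312\tau$, let $1\le\ell\le\tau$ be an integer, and put $s=\ell b$, so that
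$s\asymp n\ell/\ln(1/\rho)$. With probability at least $1-\rho$, the output $\tilde f$ of
\textsc{Blocks}$(\ell)$ satisfies
\[
R(\tilde f)-\inf_{f\in\cF}\E\bar\psi(f)\le
C\kappa\left(\frac{\hh_s}{s}+\frac{\ln(1/\rho)}n\right),
\]
where $C$ is universal. This remains true if each fit is only a $\kappa/n$-approximate
minimizer, computed from its own subsample.
\end{theorem}

The proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:main}(ii) are in
Appendix~\ref{app:upper}.

\begin{remark}
The complexity above is that of $\cF$ itself, whereas the bounds of \citet{vij} involve the
class of all two-point mixtures. The price of restricted access is that it is evaluated at
the reduced sample size $s$.
\end{remark}

\section{Applications}

\subsection{Regression with $p$-loss}

For the $p$-loss, the second call of \textsc{Star} is an ordinary regression with new
labels, because $|\frac12(\hat g+h)-Y|^p=2^{-p}|h-(2Y-\hat g)|^p$. We therefore obtain a
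separation between changing the labels and changing the weights.

\begin{corollary}
Let $\psi(a,y)=|a-y|^p$ on $[-1,1]^2$ with $1<p<\infty$. Let $K\ge1$ and
$n\ge\ln(1/\rho)\ln^2M$. Consider excess risk bounds that hold with probability $1-\rho$
for all distributions and all classes of at most $M$ predictors.
\begin{enumerate}
\item[(a)] Two successive regressions, the second with new labels, attain
$C_p\ln(M/\rho)/n$.
\item[(b)] A reweighting or parallel procedure that attains $K\ln(M/\rho)/n$ with $Q\ge2$
calls must have $Q\ge\min(M,1/\rho)^{c_p/K}$.
\item[(c)] A total of $C\ln(1/\rho)\min(M,1/\rho)^{1/K}$ parallel regressions on subsamples
attain $C_pK\ln(M/\rho)/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The loss is bounded by $2^p$ and is exp-concave with $\eta=(p-1)/(p2^p)$. Part (a) is
Lemma~\ref{lem:star}. For the stated $n$, the rate \eqref{eq:rate} is at least a constant
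times $t\ln M/(n\ln Q)$, so (b) follows from Theorem~\ref{thm:main}(i). Part (c) is trivial
if $n<312\tau$. Otherwise apply Theorem~\ref{thm:upper} with
$\ell=\lceil(t\wedge\ln M)/(5K)\rceil$.
\end{proof}

\subsection{Logistic regression}

Let $X\in\RR^D$ and $Y\in\{\pm1\}$, and let $f_w=1/(1+e^{-Y\bk wX})$ be the likelihood of
the logistic model. The regularized log loss is not convex in $w$. The surrogate in
Theorem~\ref{thm:upper} lets us fit the ordinary logistic loss in its place.

\begin{corollary}\label{cor:logistic}
Let $n\ge2$. From $O(n\ln(1/\rho))$ ordinary logistic regressions on subsamples, each
solved to accuracy $1/n$, one can select $w,w'$ such that
$\hat f=(1-\frac1n)(\frac34f_w+\frac14f_{w'})+\frac1{2n}$ satisfies
\[
\E[-\ln\hat f]-\inf_{u\in\RR^D}\E[-\ln f_u]\le\frac{CD\ln(n)\ln(n/\rho)}n
\]
with probability at least $1-\rho$, for every distribution of $(X,Y)$.
\end{corollary}

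\begin{proof}
Take $\psi(f)=-\ln((1-\frac1n)f+\frac1{2n})$ and $\bar\psi(f)=\frac2n-\ln f\ge\psi(f)$.
Then $\eta=1$ and $m=\ln(2n)$, and the claim is trivial if $n<312\tau$. The class
$\psi\circ\cF$ is a monotone transform of a vector space of dimension at most $D$, so its
pseudo-dimension is at most $D$. By \citet{hau},
$N_\epsilon\le e(D+1)(2em/\epsilon)^D$. Hence \eqref{eq:cover} with $\epsilon=m/n$ gives
$\hh_s\le CD\ln n$. Apply Theorem~\ref{thm:upper} with
$\ell=\tau\wedge\lceil\log_{104}n\rceil$.
\end{proof}

For $\rho\ge n^{-O(1)}$, this recovers the guarantee of the regularized star estimator of
\citet{vij} for binary labels. It does so with a two-point mixture found by convex programs
and with no bound on norms, although it does not compute that estimator. By comparison, the
methods of \citet{fos} and \citet{dcz} sample from a posterior and control regret, and
hence expected risk. The bounds of \citet{mg} and \citet{qrz} hold in expectation. The
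high-probability bound of \citet{hzc} is sharper when norms are moderate, but it uses
exponential weights for a loss that is not convex in $w$.

Two questions remain. We have not determined the minimax rate when $Q$ is much smaller than
$\ln^2(1/\rho)$. Also, our lower bound treats the class as a black box. It does not rule
out an efficient star step that exploits the structure of a particular model.

{\small
\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2019)]{agh} N.~Agarwal, A.~Gonen, and E.~Hazan. Learning in
non-convex games with an optimization oracle. \emph{COLT}, 2019.
\bibitem[Audibert(2008)]{aud} J.-Y.~Audibert. Progressive mixture rules are deviation
suboptimal. \emph{NIPS 20}, 2008.
\bibitem[Breiman(1996)]{bre} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24,
1996.
\bibitem[Dai et~al.(2012)]{drz} D.~Dai, P.~Rigollet, and T.~Zhang. Deviation optimal
learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.
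\bibitem[Di~Gennaro et~al.(2026)]{dcz} F.~Di~Gennaro, S.~Chakraborty, and N.~Zhivotovskiy.
Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
\bibitem[Feige(2006)]{fei} U.~Feige. On sums of independent random variables with unbounded
variance and estimating the average degree in a graph. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem[Foster et~al.(2018)]{fos} D.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan.
Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem[Haussler(1995)]{hau} D.~Haussler. Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory
Ser.~A}, 69, 1995.
\bibitem[Hazan and Koren(2016)]{hk} E.~Hazan and T.~Koren. The computational power of
optimization in online learning. \emph{STOC}, 2016.
\bibitem[Hoeffding(1963)]{hoe} W.~Hoeffding. Probability inequalities for sums of bounded
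random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[H{\o}gsgaard et~al.(2026a)]{hrwa} M.~M.~H{\o}gsgaard, P.~Rebeschini, and T.~Wegel.
Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026a.
\bibitem[H{\o}gsgaard et~al.(2026b)]{hrwb} M.~M.~H{\o}gsgaard, P.~Rebeschini, and T.~Wegel.
Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041, 2026b.
\bibitem[Juditsky et~al.(2008)]{jrt} A.~Juditsky, P.~Rigollet, and A.~Tsybakov. Learning by
mirror averaging. \emph{Ann. Statist.}, 36, 2008.
\bibitem[Kanade et~al.(2022)]{krv} V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius.
Exponential tail local Rademacher complexity risk bounds without the Bernstein condition.
arXiv:2202.11461, 2022.
\bibitem[Karbasi and Larsen(2024)]{kl} A.~Karbasi and K.~G.~Larsen. The impossibility of
parallelizing boosting. \emph{ALT}, 2024.
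\bibitem[Larsen(2023)]{lar} K.~G.~Larsen. Bagging is an optimal PAC learner. \emph{COLT},
2023.
\bibitem[Lecu\'e and Mendelson(2009)]{lm09} G.~Lecu\'e and S.~Mendelson. Aggregation via
empirical risk minimization. \emph{Probab. Theory Related Fields}, 145, 2009.
\bibitem[Lecu\'e and Mendelson(2013)]{lm13} G.~Lecu\'e and S.~Mendelson. On the optimality
of the aggregate with exponential weights for low temperatures. \emph{Bernoulli}, 19, 2013.
\bibitem[Lecu\'e and Rigollet(2014)]{lr} G.~Lecu\'e and P.~Rigollet. Optimal learning with
$Q$-aggregation. \emph{Ann. Statist.}, 42, 2014.
\bibitem[Liang et~al.(2015)]{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with
square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Lyu et~al.(2024)]{lwy} X.~Lyu, H.~Wu, and J.~Yang. The cost of parallelizing
boosting. \emph{SODA}, 2024.
\bibitem[Maurey(1991)]{mau} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct.
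Anal.}, 1, 1991.
\bibitem[Mehta(2017)]{meh} N.~Mehta. Fast rates with high probability in exp-concave
statistical learning. \emph{AISTATS}, 2017.
\bibitem[Meir and Zhang(2003)]{mz} R.~Meir and T.~Zhang. Generalization error bounds for
Bayesian mixture algorithms. \emph{JMLR}, 4, 2003.
\bibitem[Montgomery-Smith(1990)]{ms} S.~Montgomery-Smith. The distribution of Rademacher
sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.
\bibitem[Mourtada and Ga\"iffas(2022)]{mg} J.~Mourtada and S.~Ga\"iffas. An improper
estimator with optimal excess risk in misspecified density estimation and logistic
regression. \emph{JMLR}, 23, 2022.
\bibitem[Qian et~al.(2024)]{qrz} J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Refined risk
bounds for unbounded losses via transductive priors. Preprint, 2024.
\bibitem[Saad and Blanchard(2022)]{sb} E.~M.~Saad and G.~Blanchard. Constant regret for
sequence prediction with limited advice. arXiv:2210.02256, 2022.
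\bibitem[Tsybakov(2003)]{tsy} A.~Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem[van~der Hoeven et~al.(2023)]{hzc} D.~van~der Hoeven, N.~Zhivotovskiy, and
N.~Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588,
2023.
\bibitem[Vijaykumar(2021)]{vij} S.~Vijaykumar. Localization, convexity, and star
aggregation. \emph{NeurIPS}, 2021. arXiv:2105.08866.
\end{thebibliography}}

\appendix

\section{Proof of Theorem \ref{thm:main}(i)}\label{app:lower}

Put $\ell=\lceil\ln(32Q)\rceil$, so that $\ell\asymp\ln Q$. Lemma~\ref{lem:classical} below
gives a lower bound of order $1\wedge\ln(M/\rho)/n$. If $t>n$ or $\ln M<1760\ell$, this
already has the order of \eqref{eq:rate}. Otherwise it remains to prove a lower bound of
the order of the second summand in \eqref{eq:rate}. We use the instances of
Section~\ref{sec:instances} with
\[
\alpha=\frac{440\ell}{\ln M}\vee\sqrt{\frac t{20n}}\le\frac14,\qquad
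q=\frac t{20n\alpha^2}\le1,
\]
and we break ties in favor of the smallest index. Note that
$e^{-110\ell/\alpha}\ge M^{-1/4}$, $Q\le M^{1/4}$ and $M\ge e^{1760}$.

Let $\PP$ be the joint law of the instance, the sample and the procedure's randomness. The
\emph{decoy run} is the execution of the procedure, on the same sample and with the same
randomness, when the class is $\{f_1,\dots,f_{M-1}\}$. Denote its output by $\hat f_0$. Let
$A$ be the event that, at every call of the decoy run, some decoy has cost no larger than
that of $f_M$. By induction over the calls, $\hat f=\hat f_0$ on $A$.

\paragraph{Step 1: the decoy run has large risk.}
Condition on the sample, the procedure's randomness, $g$ and the decoys. These determine
$\hat f_0$. The labels $y(x)$ at unsampled points remain independent, and each has its
conditional law given $g(x)$.

In the first instance this law is uniform. By convexity, every prediction at $x$ then has
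expected loss at least $\phi(0)=\bar\phi-\gamma\theta$. In the second instance
$y(x)=g(x)/a$ with probability $3/4$. By the choice of $a$, every prediction has expected
loss at least $\bar\phi-\gamma/2=\bar\phi-\gamma\theta$.

At $x=0$ the prediction $0$ is optimal. At the other points, the losses of $f_M$ are
unconditionally independent with mean $\bar\phi-\gamma(\theta+\alpha)$. The loss is bounded
and at most $n$ points are sampled, so Hoeffding's inequality gives
\begin{equation}\label{eq:gap}
\PP\big(R(\hat f_0)-R(f_M)\ge\gamma\alpha q/2\big)\to1\qquad\text{as }L\to\infty .
\end{equation}

\paragraph{Step 2: a change of measure.}
Let $B$ be the event that the nonzero $X_i$ are distinct, so that $\PP(B)\to1$. Define
$\PP'$ in the same way as $\PP$, except that on $B$ the signs $U(X_i)$ with $X_i\ne0$ have
mean $(1-2\alpha)\theta$. The $\chi^2$-divergence for one such sign is
\[
\frac{(\alpha+2\alpha\theta)^2}{1-(\theta+\alpha)^2}\le\frac{4\alpha^2}{7/16}\le10\alpha^2 .
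\]
The number of nonzero $X_i$ is binomial with parameters $n$ and $q$. Therefore
\begin{equation}\label{eq:chi}
1+\chi^2(\PP'\|\PP)\le(1+10q\alpha^2)^n\le e^{t/2}.
\end{equation}

\paragraph{Step 3: the target is masked under $\PP'$.}
Condition on a sample in $B$ and on the procedure's randomness. Over the indices with
$X_i\ne0$, form the gain vectors $V^j=(G(Y_if_j(X_i)))_i$ for $j<M$, and $U=(U(X_i))_i$ for
the target.

Every call amounts to maximizing a linear function $\bk w\cdot$ of the gain vector. For
reweighting calls this holds because $\phi=\bar\phi-\gamma G$. For parallel calls it holds
because, in the second instance, all predictions at nonzero points lie in $\{-a,a\}$, and
any function on a two-point set is affine.

Lemma~\ref{lem:mask} applies to $U$ and each $V^j$, since all coordinates have mean
$(1-2\alpha)\theta\in[0,\frac12]$. Here $\sigma_i$ is constant in the first instance and
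equals $\sigma(X_i)$ in the second. Given $\sigma$, the $V^j$ are independent and
identically distributed.

Let $w^1,\dots,w^Q$ represent the calls of the decoy run. They are independent of $U$. By
part (a) of the lemma, $\bk{w^k}U\le\zeta(w^k)$ for all $k$, except with probability
$2Qe^{-\ell}\le1/16$. We claim that, except with probability $1/8$,
\begin{equation}\label{eq:win}
\max_{j<M}\bk{w^k}{V^j}\ge\zeta(w^k)\qquad\text{for all }k\le Q .
\end{equation}

For a parallel procedure the $w^k$ are fixed. The conclusion of part (b) holds for all of
them, except with probability $1/16$ over $\sigma$. Given such a $\sigma$, \eqref{eq:win}
fails with probability at most $Q\exp(-(M-1)M^{-1/4})\le1/16$.

For a reweighting procedure the decoys are independent. Also $\sigma$ is constant, so the
conclusion of (b) holds for every $w$. Fix a sequence $j_1,\dots,j_{k-1}$ of decoy indices
with $k\le Q$. Let $w$ be the call that the procedure would make after receiving
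$f_{j_1},\dots,f_{j_{k-1}}$, and put $w=0$ if it would make none. At least $M-Q$ decoys are
independent of $w$. The probability that none of them reaches $\zeta(w)$ is at most
$\exp(-(M-Q)M^{-1/4})$. There are at most $M^Q$ such sequences, so \eqref{eq:win} fails
with probability at most $\exp(M^{1/4}\ln M-M^{3/4}/2)\le1/16$. This proves the claim.

\paragraph{Step 4: conclusion.}
Step 3 gives $\PP'(A)\ge\frac{13}{16}\PP(B)\ge\frac34$ for large $L$. By \eqref{eq:cs},
\eqref{eq:chi} and $t\ge2$, we get $\PP(A)\ge\frac9{16}e^{-t/2}\ge\frac32\rho$. Combining
this with \eqref{eq:gap}, for large $L$ the event
\[
\cE(\hat f)\ge\frac{\gamma\alpha q}2
=\frac{\gamma}{40}\left(\frac{t\ln M}{440\,n\ell}\wedge\sqrt{\frac{20t}n}\right)
\]
has probability greater than $\rho$. This probability is an average over instances, so it
exceeds $\rho$ for some fixed instance. \qed

\section{Proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:main}(ii)}\label{app:upper}

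Recall that $\kappa=1$. Choose $f^*\in\cF$ with $\E\bar\psi(f^*)$ within $1/n$ of the
infimum. We may assume $\E\bar\psi(f^*)\le1/4$, since otherwise the bound follows from
$R\le1/4$.

\begin{lemma}\label{lem:blocks}
Fix $g\in\cF$ and one of the first two parts of the sample. With probability at least
$1-3e^{-\tau}$, some subsample $I$ drawn from that part satisfies
\[
\Delta_g(I)\le1/b\qquad\text{and}\qquad\Gamma_g(I)\le480(\hh_s+6\ell)/s .
\]
\end{lemma}

\begin{proof}
We use the inequality of \citet{fei}: a sum of independent non-negative variables, each of
mean at most $1$, is at most its mean plus $1$ with probability at least $1/13$. Call a
block $J$ \emph{good} if $\Delta_g(J)\le1/b$. Applied to the variables
$\bar\psi_i(f^*)-\psi_i(g)+\frac14$, the inequality shows that each block is good with
probability at least $1/13$. By the Chernoff bound, the set $S$ of good blocks has
$|S|\ge4\tau$, except with probability $e^{-\tau}$. Any union $I$ of good blocks has
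$\Delta_g(I)\le1/b$.

Condition on $S$, with $|S|\ge4\tau$. The good blocks are then independent and identically
distributed, with density at most $13$ relative to their original law. Call a set of $\ell$
good blocks \emph{irregular} if its union violates the stated bound on $\Gamma_g$. By
Lemma~\ref{lem:offset} and Markov's inequality, each such set is irregular with conditional
probability at most $\beta=(13e^{-6})^\ell$.

The fraction $F$ of irregular sets is a U-statistic. As in \citet[Section 5]{hoe}, it is
the average, over orderings of $S$, of means of
$k=\lfloor|S|/\ell\rfloor\ge2\tau/\ell$ independent indicators. Jensen's inequality gives
$\E[e^{\lambda kF}\mid S]\le(1+\beta e^\lambda)^k$ for $\lambda>0$. Taking
$e^\lambda=1/\beta$ and using $2\sqrt{13}<e^2$, we obtain
\[
\PP(F\ge\tfrac12\mid S)\le(2\sqrt\beta)^k\le e^{-\ell k}\le e^{-\tau}.
\]

Finally, suppose $|S|\ge4\tau$ and $F<1/2$. A uniform set of $\ell$ blocks lies in $S$ and
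is not irregular with probability at least $\frac12(3/104)^\ell\ge104^{-\ell}$. All
$\tau\,104^\ell$ draws therefore fail with probability at most $e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $j=1,2$, let $g_j$ have the smallest risk $R$ among the minimizers computed from part
$j$. It is independent of the other part and of the draws made there. Apply
Lemma~\ref{lem:blocks} to the second part with $g=g_1$, and to the first part with $g=g_2$.
Apply Lemma~\ref{lem:star} to the third part with $z=\tau$. All three conclusions hold with
probability at least $1-7e^{-\tau}\ge1-\rho$.

On this event, let $g$ be whichever of $g_1,g_2$ has the smaller risk. Let $h$ be the fit
on the subsample that Lemma~\ref{lem:blocks} provides for $g$. Both belong to the list, and
$R(g)\le R(h)$. The list has $2\tau\,104^\ell\le e^{C\tau}$ members. By
Lemma~\ref{lem:star} and \eqref{eq:basic},
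\[
R(\tilde f)\le R(h)-\frac{d(g,h)^2}{16}+\frac{C\tau}n
\le\E\bar\psi(f^*)+\frac{480\hh_s}s+\frac{2881}b+\frac{C\tau}n .
\]
Since $b\ge n/(624\tau)$ and $\tau\le5t/2$, the theorem follows. An approximate fit adds at
most $1/n$ to the right-hand side of \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The excess risk never exceeds $m$, so we may assume $n\ge312\tau$. Take $\bar\psi=\psi$ and
$\ell=\tau\wedge\lfloor\log_{104}\sqrt Q\rfloor$. Since $\sqrt Q\ge52t\ge104\vee2\tau$, we
have $\ell\ge1$ and $2\tau\,104^\ell\le Q$. Also $\ell\gtrsim t\wedge\ln Q$. As
$\hh_s\le\frac12\ln M$, Theorem~\ref{thm:upper} gives
\[
\cE(\tilde f)\lesssim\frac{\ln(M/\rho)}n+\frac{t\ln M}{n\ln Q}.
\]

For the other branch of \eqref{eq:rate}, make just two calls, one on the whole of each of
the first two parts, and finish with \textsc{Star} as before. For fixed $g$ and either part
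$I$, Hoeffding's inequality and Lemma~\ref{lem:offset} give
$\Delta_g(I)\lesssim\sqrt{\tau/n}$ and $\Gamma_g(I)\lesssim(\ln M+\tau)/n$, except with
probability $2e^{-\tau}$. Using this in place of Lemma~\ref{lem:blocks}, the preceding
proof yields $\cE(\tilde f)\lesssim\ln(M/\rho)/n+\sqrt{t/n}$. We run whichever of the two
procedures has the smaller bound.
\end{proof}

\section{Technical Lemmas}

Exponential bounds for offset processes appear in \citet{lrs}, \citet{vij} and \citet{krv}.
We prove the form that we need.

\begin{lemma}[Offset tail bound]\label{lem:offset}
For fixed $g\in\cF$ and a sample $I$ of $s$ independent observations,
$\E\exp\{s\Gamma_g(I)/(480\kappa)\}\le e^{\hh_s}$.
\end{lemma}

\begin{proof}
Put $\lambda=1/480$, $\xi=\psi(f)-\psi(g)$ and $\Lambda(x)=x-x^2/32$. The function
$\Lambda$ vanishes at $0$ and is $\frac{65}{64}$-Lipschitz on $[-\frac14,\frac14]$. We have
\[
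(\E-\E_I)\xi-\tfrac1{16}\E\xi^2=(\E-\E_I)\Lambda(\xi)-\tfrac1{32}(\E+\E_I)\xi^2 .
\]
By Jensen's inequality, replacing $\E$ by the mean over an independent sample can only
increase the exponential moment. The offset is unchanged when the $i$th points of the two
samples are swapped, so we may insert fair signs $\varepsilon_i$. Splitting the supremum
and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sym}
\E e^{\lambda s\Gamma_g(I)}\le
\E\exp\sup_f\sum_{i}\big(2\lambda\varepsilon_i\Lambda(\xi_i)-30\lambda^2\xi_i^2\big).
\end{equation}

\citet{mau} proved that every convex $\Phi:\RR^s\to\RR$ satisfies
\[
\E_\varepsilon\exp\inf_{x}\big\{\Phi(\varepsilon-x)+\|x\|_2^2/16\big\}\cdot
\E_\varepsilon e^{-\Phi(\varepsilon)}\le1 .
\]
For $\Phi(\varepsilon)=\sup_f\{\bk\varepsilon{u_f}-c_f\}$, this and Jensen's inequality give
\[
\E_\varepsilon\exp\sup_f\{\bk\varepsilon{u_f}-c_f-4\|u_f\|_2^2\}\le
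\exp\E_\varepsilon\sup_f\{\bk\varepsilon{u_f}-c_f\}.
\]
Take $u_f=(2\lambda\Lambda(\xi_i))_i$ and $c_f=9\lambda^2\sum_i\xi_i^2$. Then
$4\|u_f\|_2^2\le21\lambda^2\sum_i\xi_i^2$, so this display bounds the right-hand side of
\eqref{eq:sym}, conditionally on the data.

Finally, we use the contraction principle with an additive term \citep{mz}. It states that
$\E_\varepsilon\sup_f\{\bk\varepsilon{u_f}-c_f\}$ does not decrease when $u_f$ is replaced
by a family whose increments are at least as large in absolute value in every coordinate.
Replacing $u_f$ by $(3\lambda\xi_i)_i=(\xi_i/160)_i$ bounds this expectation by $\hh_s$.
\end{proof}

The last lemma is the classical lower bound for aggregation (cf.\ \citealp{tsy}). We
include a proof that covers our losses.

\begin{lemma}[Unrestricted lower bound]\label{lem:classical}
For a margin loss and any estimator $\hat f$, there are a distribution and a class of at
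most $M$ predictors such that $\cE(\hat f)\ge c\,(1\wedge\ln(M/\rho)/n)$ with probability
greater than $\rho$.
\end{lemma}

\begin{proof}
Let $a_0$ minimize $\phi$ on $[-1,1]$, and put $c_0=\phi(0)-\phi(a_0)>0$. Give each of the
points $1,\dots,k$ mass $q$ and a fixed label $y(x)$, drawn uniformly at random. Put the
remaining mass on the point $0$, where the label is a fair sign. Let $\cF$ consist of the
$2^k$ functions that equal $0$ at $0$ and $\pm a_0$ elsewhere. Since $\phi(u)\ge\phi(0)$
for $u\le0$, we have $\cE(\hat f)\ge c_0qN$, where $N$ counts the points
$x\in\{1,\dots,k\}$ with $y(x)\hat f(x)\le0$. An unsampled point is counted with
probability at least $1/2$, so $\E N\ge k(1-q)^n/2$.

First take $k=\lfloor\log_2M\rfloor$ and $q=1/(2(n\vee k))$. Then $\E N\ge k/4$, and hence
$\PP(N\ge k/8)\ge1/7>\rho$. This gives a bound of order $1\wedge\ln(M)/n$. Next take $k=1$
and $q=\frac12\wedge\frac t{4n}$. Then $\PP(N=1)\ge\frac12e^{-t/2}>\rho$, which gives a
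bound of order $1\wedge t/n$. In each case the probability exceeds $\rho$ for some fixed
$y$, and we use the larger of the two bounds.
\end{proof}

\end{document}
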